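# A Three-Point Proof of the Structure of Optimal Poisoning Attacks on the PGM-index

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato, Aumüller, and Matsui (2026) base their attack on the PGM-index on a structure theorem: some poison set that maximizes the error of the best-fitting line has all of its keys attached to legitimate keys. We give a short, self-contained proof. The error is determined by three keys, so it suffices to track one fraction through two rearrangements of the poisons. The argument also proves more: some optimal attack fills a single interval with a legitimate endpoint. An exact optimum can therefore be computed in quadratic time.

## 1 Introduction

A learned index [5] predicts the rank of a key with a simple model. The PGM-index [4] uses linear segments, each of which must predict ranks within a prescribed error. An adversary who raises the maximum error of linear regression can thus force a segment to end early.

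Sato, Aumüller, and Matsui [1] analyze this threat. Their main structural result [1, Theorem 1] says that, in some optimal attack, a chain of adjacent poisons joins each poison to a legitimate key. Their proof follows the set of all feasible lines while a block of keys moves. It changes coordinates in parameter space, shows that the move translates a convex region, and uses a Minkowski difference to obtain a block-moving lemma. A minimal-counterexample argument then eliminates isolated blocks.

We follow three keys instead. Twice the regression error equals the largest vertical distance from a data point to a chord that spans it. Once the middle key is fixed, the attacker's best plan is to crowd one side of it and leave the other side empty.

**Contributions.**

- We reprove [1, Theorem 1] in a stronger form, with all poisons in one interval (Section 3.2). The proof uses no outside result.
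- The same rearrangement reproves the duplicate-allowed theorem [1, Theorem 2] (Appendix A).
- We reduce the exact search from $\binom{2n-3+\lambda}{\lambda}$ candidates to $2(n+\lambda)$, where $n$ is the number of legitimate keys and $\lambda$ is the poison budget (Section 3.3).

## 2 Preliminaries

We write $[u,v]$ for the set of integers from $u$ to $v$. For keys $\mathcal X=\{x_1\le\dots\le x_N\}$, the rank of $x_s$ is $s$, and the *maximum error* is

$$
E(\mathcal X)=\min_{f}\ \max_{1\le s\le N}|s-f(x_s)|,
$$

where $f$ ranges over all lines $f(x)=wx+w_0$. Keys are distinct except in the duplicate-allowed setting.

A *triple* consists of three keys $x_i<x_j<x_l$. Its rank gaps and key gaps are

$$
p=j-i,\qquad q=l-j,\qquad L=x_j-x_i,\qquad R=x_l-x_j .
$$

Its *height* is the signed vertical distance of $(x_j,j)$ above the chord from $(x_i,i)$ to $(x_l,l)$:

$$
h=\frac{pR-qL}{L+R}=p-(p+q)\frac{L}{L+R}. \tag{1}
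$$

Thus the height increases with $p$ and $R$ and decreases with $q$ and $L$, strictly in each case.

## 3 Maximum-Error Maximization

### 3.1 Problem Setting

**Definition 1 ([1, Definition 2]).** Fix integer *legitimate keys* $\mathcal K=\{k_1<\dots<k_n\}$ and a budget $\lambda\in\mathbb N$. A *poison set* is a set $\mathcal P\subseteq[k_1,k_n]\setminus\mathcal K$ with $|\mathcal P|\le\lambda$. It is *optimal* if it maximizes $E(\mathcal K\cup\mathcal P)$.

In the *duplicate-allowed setting*, $\mathcal P$ may be any multiset of at most $\lambda$ integers from $[k_1,k_n]$.

### 3.2 The Structure of Optimal Attacks

**Theorem 1.** *Some optimal poison set has the form $\mathcal P^*=[u,v]\setminus\mathcal K$, where $u\le v$ and at least one of $u,v$ is a legitimate key. In particular,*

$$
\forall y\in\mathcal P^*,\ \exists k\in\mathcal K:\quad \{z\in\mathbb N\mid \min(y,k)<z<\max(y,k)\}\subseteq\mathcal P^*. \tag{2}
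$$

Statement (2) is [1, Theorem 1]. It follows from the first sentence by taking $k$ to be a legitimate key of $[u,v]$ nearest to $y$.

The proof needs one classical fact, the case of lines in Chebyshev's alternation theorem [6]. We prove it in full.

**Lemma 1.** *Every triple of $\mathcal X$ has $|h|\le 2E(\mathcal X)$. If $E(\mathcal X)>0$, some triple attains equality.*

*Proof of Lemma 1.* Let $f$ be a best line, with error $\varepsilon=E(\mathcal X)$ and residuals $e_s=s-f(x_s)$. Subtracting a line does not change heights above chords, so

$$
h=e_j-\frac{Re_i+Le_l}{L+R}.
$$

Hence $|h|\le2\varepsilon$, with equality if $e_i=-e_j=e_l=\pm\varepsilon$. Suppose that $\varepsilon>0$ and no triple alternates in this way. Then the residuals of absolute value $\varepsilon$ change sign at most once from left to right, so some line $g$ has the same sign as each of them at the corresponding key. For small $t>0$, the line $f+tg$ has error below $\varepsilon$, a contradiction. ∎

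*Proof of Theorem 1.* Let $\mathcal P$ be optimal and put $\mathcal X=\mathcal K\cup\mathcal P$. If $E(\mathcal X)=0$, then $\emptyset=[k_1,k_1]\setminus\mathcal K$ is optimal. Otherwise, take a triple $a<b<c$ of $\mathcal X$ with $|h|=2E(\mathcal X)$. Reflecting the key axis preserves $E$ and negates $h$, so we may assume $h>0$. By Lemma 1, no poison set produces a triple higher than $h$, and any poison set that produces height $h$ is optimal.

**1. Either $b\in\mathcal K$ or $[k_1,b]\subseteq\mathcal X$.** Otherwise $b$ is a poison, and there is a largest $z\in[k_1,b]$ missing from $\mathcal X$. Move the poison from $b$ to $z$. In the sorted list of keys, this just subtracts $1$ from each of the entries $z+1,\dots,b$. For the triple with the same three ranks as before, $p$ and $q$ are unchanged, $L$ does not grow, and $R$ grows by $1$. Its height exceeds $h$, which is impossible.

**2. Pack the poisons against $b$.** Let $\mathcal Q_b$ consist of the $\lambda$ largest elements of $[k_1,b]\setminus\mathcal K$, or all of them if there are fewer. The set $\mathcal Y=\mathcal K\cup\mathcal Q_b$ contains $b$.

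- On the left, $\mathcal Q_b$ puts as many poisons in $[a,b]$ as any poison set can. So the key $a'$ lying $p$ places before $b$ in $\mathcal Y$ exists and satisfies $a'\ge a$.
- On the right, $\mathcal Y$ has no poisons after $b$. So the first legitimate key $c'\ge c$ lies at most $q$ places after $b$ in $\mathcal Y$.

The triple $a'<b<c'$ has the same $p$, no larger $q$ or $L$, and no smaller $R$. Its height is at least $h$, so $\mathcal Q_b$ is optimal.

If $b\in\mathcal K$, then $\mathcal Q_b=[u,b]\setminus\mathcal K$ for some $u\le b$. If not, Step 1 gives $[k_1,b]\setminus\mathcal K\subseteq\mathcal P$, and so $\mathcal Q_b=[k_1,b]\setminus\mathcal K$. In both cases the interval has a legitimate endpoint. ∎

**Illustrative Example.** For $\mathcal K=\{1,15,17,21,32,37,39\}$ and $\lambda=2$, the optimal attack shown in [1, Figure 2] is $\{33,34\}=[32,34]\setminus\mathcal K$. The triple $1<32<39$ has $p=q=4$, $L=31$, and $R=7$, so its height is $-48/19$. This is the reflected case, in which the poisons are packed to the right of the middle key.

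**Duplicate-Allowed Setting.** When keys may repeat, all poisons fit on one key. Step 1 is then unnecessary, and the packing step gives the second structure theorem of [1]. Appendix A contains the proof.

**Theorem 2 ([1, Theorem 2]).** *With duplicates allowed, every optimal poison multiset has exactly $\lambda$ elements, and some optimal one consists of $\lambda$ copies of one legitimate key.*

### 3.3 A Method for Obtaining Exact Solutions

**Corollary 1.** *An optimal poison set for Definition 1 can be found with $O((n+\lambda)^2)$ arithmetic operations.*

*Proof of Corollary 1.* The proof of Theorem 1 shows that, up to reflection, some $\mathcal Q_b$ is optimal, where $b$ is a legitimate key or one of the $\lambda$ smallest elements of $[k_1,k_n]\setminus\mathcal K$. (The empty set is $\mathcal Q_{k_1}$.) This leaves at most $2(n+\lambda)$ candidates, each of which can be built by a scan of length $O(n+\lambda)$. Evaluating a candidate is a linear program with three variables and $O(n+\lambda)$ constraints. In fixed dimension, linear programming takes time linear in the number of constraints [7]. ∎

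## 4 Related Work

### 4.1 Poisoning Regression on CDFs

Kornaropoulos, Ren, and Tamassia [3] introduced poisoning attacks on rank regression under the mean squared error. For that loss, Sato, Aumüller, and Matsui [2] proved that optimal poisons are attached to legitimate keys.

Their later paper [1] is the closest to ours and contains the only earlier proof of (2) that we know. The ideas of shifting a run of keys and of concentrating the poisons both appear there. It proposes consecutive poison sets as a heuristic and finds them optimal in almost all of its experiments. Theorem 1 supplies a guarantee for this kind of attack.

### 4.2 Minimax Approximation

Lemma 1 goes back to Chebyshev and de la Vallée Poussin; see Cheney [6]. Three alternating points are also used in [1], to show that a duplicate-allowed attacker spends the whole budget. Our contribution is to let one such triple direct the entire rearrangement. It replaces the block-moving lemma and the argument about isolated blocks, as well as the averaging of regression lines in the duplicate-allowed case.

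## 5 Discussion

**Unused budget.** The consecutive sets of [1, Definition 3] have exactly $\lambda$ elements, whereas the set in Theorem 1 may be smaller. This is unavoidable. For $\mathcal K=\{1,4\}$ and $\lambda=2$, the poison set $\{2\}$ gives error $1/6$, while $\{2,3\}$ gives error $0$. A set $\mathcal Q_b$ with fewer than $\lambda$ elements fills all of $[k_1,b]$. The consecutive search of [1] therefore becomes exact once it also tries filling a prefix or suffix of the key range with fewer than $\lambda$ poisons.

**Scope.** Our results concern a single regression line. They do not address the bounds in [1, Section 5] on the total number of segments.

## 6 Conclusion

Under the maximum-error objective, the value of an attack is the height of one key above one chord. Crowding the poisons on one side of that key gives a short proof of the structure theorem of [1], confines an optimal attack to one interval, and yields an exact quadratic-time algorithm.

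## A Proof of Theorem 2

The case $\lambda=0$ is trivial. If $n=1$, every poison equals $k_1$ and the error is $|\mathcal P|/2$, so the theorem holds. Assume $\lambda\ge1$ and $n\ge2$.

**1. Lemma 1 with repeated keys.** A triple now means indices $i<j<l$ with $x_i<x_l$, so one of $L,R$ may vanish. Formula (1) still holds, and its monotonicity holds weakly. The proof of Lemma 1 is unchanged unless $\varepsilon>0$ and one key value carries both extreme residuals, say $x_i=x_j$ with $e_i=-\varepsilon$ and $e_j=\varepsilon$. In that case $j-i=2\varepsilon$. Adding any entry of a different value gives a triple with $L=0$ and $h=2\varepsilon$, or with $R=0$ and $h=-2\varepsilon$.

**2. Packing on one key.** Let $\mathcal P$ be optimal, and put $\mathcal X=\mathcal K\uplus\mathcal P$ and $d=\lambda-|\mathcal P|$. A repeated key forces error at least $1/2$, so $E(\mathcal X)>0$. After reflecting if necessary, take a triple $i<j<l$ with $h=2E(\mathcal X)$. By (1), $R>0$.

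Let $k$ be the largest legitimate key at most $x_j$, and let $\mathcal Y$ consist of $\mathcal K$ and $\lambda$ further copies of $k$. Form a triple of $\mathcal Y$ whose middle entry is the last copy of $k$.

- On the left, at least $p+1-|\mathcal P|$ of the entries $x_i,\dots,x_j$ are legitimate, and these lie in $[x_i,k]$. So $\mathcal Y$ has at least $p+d+1$ entries in $[\min(x_i,k),k]$. Take the entry $p+d$ places before the middle one. Its distance from $k$ is at most $L$.
- On the right, take the first legitimate key $c'\ge x_l$. Then $c'-k\ge R$. The entries of $\mathcal Y$ in $(k,c']$ are $c'$ and the legitimate keys strictly between $x_j$ and $x_l$, so there are at most $q$ of them.

By Lemma 1 and the monotonicity of (1),

$$
2E(\mathcal Y)\ \ge\ \frac{(p+d)R-qL}{L+R}\ =\ 2E(\mathcal X)+\frac{dR}{L+R}.
$$

Since $\mathcal P$ is optimal and $R>0$, we have $d=0$, and the $\lambda$ copies of $k$ are optimal as well. ∎
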